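# Lost-Sales Problems with Positive Lead Times: Curvature Bounds for Base-Stock Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single stocking point is reviewed periodically, orders up to a level $S$, and loses any demand that it cannot fill at once. Janakiraman and Roundy (2004) proved that its expected cost is convex in $S$ when lead times follow Kaplan's noncrossing model. We bound the curvature from below. Under their hypotheses, the cost remains convex after an explicit sum of newsvendor-type functions is subtracted. For i.i.d. demand with a log-concave density, or under a weaker regularity condition, this yields an explicit bound on the second derivative. Our main result concerns such demand and a constant lead time $L$. If $G(S)$ is the derivative of the long-run average on-hand inventory and $\sigma$ is the standard deviation of demand, then $G'\ge c\,G^{15/2}(1-G)/(\sigma\sqrt{L+1})$ almost everywhere. The constant $c>0$ is universal for log-concave densities. The square root cannot be improved, and the exponent $15/2$ cannot be replaced by one below $3/2$. An example shows that the inequality does not extend to all Kaplan lead times.

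*Subject classifications:* inventory/production: lost sales; base-stock policies; strong convexity; probability: first-passage percolation.

## 1. Introduction

We study a stocking point that restores its inventory position to $S$ in every period. Orders arrive in sequence after possibly random lead times, and unfilled demand is lost. Holding and lost-sales costs are linear.

The main theorem of Janakiraman and Roundy (2004) says that the expected cost is convex in $S$ under the lead-time model of Kaplan (1970). Convexity does not tell us whether the best level is unique, or how close to it a nearly optimal level must be. Those questions call for a lower bound on curvature. We give three.

First, with no additional hypotheses, we show that each local maximum of the lead-time demand contributes a newsvendor term to the cost, and that what remains is still convex (Theorem 3). This contains their theorem.

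Second, we take demand to be i.i.d. with a regular density, a class that includes all log-concave densities. We then obtain an explicit bound on the second derivative for every Kaplan lead-time process (Theorems 5 and 12). This bound can be exponentially small in the lead time when $S$ is well below the mean lead-time demand.

Third, for the same demands and a constant lead time $L$, we remove the exponential loss (Theorems 11 and 13). Suppose, for instance, that demand is log-concave, that $h>0$ is charged per unit on hand, and that $p>0$ is charged per lost sale. Then the average cost $C$ has a unique minimizer $S^*$, and for a universal $c>0$,

$$C(S)-C(S^*)\ge c\,h\Big(\frac{p}{p+(L+1)h}\Big)^{15/2}\min\Big\{\frac{(S-S^*)^2}{\sigma\sqrt{L+1}},\ |S-S^*|\Big\}.$$

With random lead times even uniqueness can fail (Example 1). Our constants are very small, and we do not claim that $15/2$ is the best exponent.

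## 2. Motivation and Literature Survey

Base-stock policies are not optimal for this system (Karlin and Scarf 1958), but they become so asymptotically as the lost-sales penalty grows (Huh et al. 2009a).

Karush (1957) proved convexity of the lost-sales rate for Poisson demand. Wolff and Wang (2002) proved it for loss systems with general arrivals and independent service times. In periodic review, Downs et al. (2001) established convexity of the cost for constant lead times, and Janakiraman and Roundy (2004) extended it to Kaplan lead times. Theirs is the work closest to ours. Zipkin (2008) proved $L^\natural$-convexity of the optimal value function, which is a property in the state rather than in $S$.

Convexity in $S$ underlies the learning algorithms of Huh et al. (2009b), Zhang et al. (2020), and Agrawal and Jia (2022). The guarantees in the first two papers deteriorate exponentially with the lead time. The third achieves linear dependence by bounding the effect of the starting state, through an alternation argument akin to our Lemma 6. Outside explicitly solvable cases, such as exponential demand, we know of no earlier curvature bound for the average cost that is polynomial in the lead time.

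For constant lead times we view sales as a first-passage time on a cylinder. The link between the length of an optimal path and the derivative of the passage time under a shift of the weights goes back to Hammersley and Welsh (1965). Krishnan et al. (2023) proved strict concavity in that shift on $\mathbb Z^d$. We need a quantitative statement that is uniform in the circumference of the cylinder.

Our proof borrows the isoperimetric inequality of Bobkov and Houdré (1997), the disjoint-occurrence inequality of van den Berg and Kesten (1985), and the coupling method of Chatterjee (2019). The idea that small perturbations of the weights force nearby optimal paths to meet comes from Dembin et al. (2024).

## 3. Problem Definition

We use the model of Janakiraman and Roundy (2004). Periods are $0,\dots,N$, and the system begins with $S$ units on hand and an empty pipeline. In period $n$, an order restores the inventory position to $S$. Deliveries then bring the stock on hand to $x_n$, and a demand $D_n\ge0$ with finite mean occurs. Sales are $y_n=\min(x_n,D_n)$ and lost sales are $l_n=D_n-y_n$. The period ends with stock $i_n=x_n-y_n$ and inventory position $\pi_n=S-y_n$. For $h_1,h_2,p\ge0$ and $0<\alpha\le1$, the cost is

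$$C_N(S)=E\sum_{n=0}^N\alpha^n(h_1\pi_n+h_2i_n+p\,l_n).$$

Let $\lambda_n$ be the index of the latest order received by period $n$.

**Assumption 1 (Kaplan lead times).** *We have $\lambda_0=0$ and $\lambda_n=\max(\lambda_{n-1},n-\rho_n)$, where the $\rho_n$ are i.i.d. nonnegative integers, independent of the demands.*

The lead time $L$ then satisfies $P(L\ge k)=\prod_{j=1}^kP(\rho_1\ge j)$, so $EL<\infty$. We call $W_n=\{\lambda_n,\dots,n\}$ the *window* of period $n$, and write $X_n=\sum_{t\in W_n}D_t$. Each order equals the previous period's sales, so

$$x_n=S-\sum_{t=\lambda_n}^{n-1}y_t,\qquad i_n=S-\sum_{t\in W_n}y_t.\tag{3.1}$$

The next assumption is in force from Lemma 4 onward.

**Assumption 2 (Regular demand).** *Demands are i.i.d. with distribution function $F$, density $f$, mean $\mu$, and variance $\sigma^2<\infty$. For some $A\ge1$, almost everywhere,*

$$\frac{\min(F,1-F)}{A\sigma}\le f\le\frac A\sigma .$$

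A density supported on a bounded interval, and bounded away from zero and infinity there, qualifies for some $A$.

Every log-concave density qualifies with $A=4$. Indeed, $f\circ F^{-1}$ is then concave, so $2f_0\min(F,1-F)\le f\le2f_0$, where $f_0$ is the density at the median. The first inequality gives exponential tails and $\sigma\le\sqrt2/(2f_0)$. The second gives $\sigma\ge1/(2f_0\sqrt{12})$.

For a convex function $\phi$ on $(0,\infty)$, we let $\phi'$ be the right derivative and set

$$\phi''(S)=\liminf_{\delta\downarrow0}\frac{\phi'(S+\delta)-\phi'(S)}{\delta}.$$

Then $\phi'(b)-\phi'(a)\ge\int_a^b\phi''$. If convex functions $\phi_N$ converge pointwise to $\phi$, their derivatives converge wherever $\phi$ is differentiable. Fatou's lemma therefore gives

$$\phi''\ge\liminf_N\phi_N''\quad\text{almost everywhere.}\tag{3.2}$$

## 4. Analytical Results

In §4.1 we locate kinks of the cumulative lost sales along a sample path. In §4.2 we turn them into curvature of the expected cost. In §4.3 we prove the polynomial bound for constant lead times.

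### 4.1. Sample-Path Results

Fix the demands and the lead times. Let $Z_n(S)=l_0+\dots+l_n$ and $Z_{-1}=0$. Our first lemma unrolls the recursion behind Lemma 3 of Janakiraman and Roundy (2004).

**Lemma 1.** *$Z_n(S)$ is the maximum of $\sum_{t\in J}(X_t-S)$ over the sets $J\subseteq\{0,\dots,n\}$ whose windows are pairwise disjoint.*

*Proof.* By (3.1), $D_n-x_n=X_n-S-(Z_{n-1}-Z_{\lambda_n-1})$. Hence

$$Z_n=\max\{Z_{n-1},\ Z_{\lambda_n-1}+X_n-S\}.$$

For $t<n$, the window $W_t$ misses $W_n$ exactly when $t\le\lambda_n-1$. The claim follows by induction. □

Call period $n$ a *peak* if $X_n\ge X_t$ for every $t\le N$ whose window meets $W_n$, with strict inequality when $t<n$. Distinct peaks have disjoint windows.

**Lemma 2.** *For each $t\le N$, the function $Z_t(S)-\sum_{n\le t,\ n\text{ a peak}}(X_n-S)^+$ is convex.*

*Proof.* The function is continuous and piecewise linear, so it suffices to compare one-sided slopes at a given $S>0$. Let $J$ be a maximizer of smallest size in Lemma 1. The right slope of $Z_t$ is $-|J|$, and $X_j>S$ for all $j\in J$.

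Suppose that $k$ peaks $n\le t$ have $X_n=S$. Their windows miss one another and miss those of $J$. Adding them to $J$ gives another maximizer, so the left slope of $Z_t$ is at most $-|J|-k$. Thus the slope of $Z_t$ jumps by at least $k$, while that of the subtracted sum jumps by exactly $k$. □

### 4.2. The Kaplan Lead-Time Model

Define $w_{N+1}=0$ and

$$w_n=\alpha^n\Big(p+h_1+h_2\sum_{k=0}^{N-n}\alpha^kP(L\ge k)\Big),\qquad 0\le n\le N.$$

These weights are nonincreasing. Let $\psi_n(S)=E[(X_n-S)^+\mathbf 1\{n\text{ is a peak}\}]$, which is convex.

**Theorem 3.** *Under Assumption 1, the function $C_N-\sum_{n=0}^Nw_n\psi_n$ is convex. In particular, this holds for every fixed sequence of demands.*

*Proof.* For $n\ge t$, we have $t\in W_n$ exactly when $\rho_j\ge j-t$ for all $t<j\le n$. This event has probability $P(L\ge n-t)$ and is independent of $y_t$. By (3.1) and summation by parts,

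$$\begin{aligned}C_N(S)&=\sum_{n=0}^N\alpha^n\big((h_1+h_2)S+pED_n\big)-\sum_{t=0}^Nw_tEy_t\\&=\text{an affine function of }S+\sum_{t=0}^N(w_t-w_{t+1})EZ_t(S).\end{aligned}\tag{4.1}$$

Apply Lemma 2 to each term, and note that $\sum_{t\ge n}(w_t-w_{t+1})=w_n$. □

Theorem 8 of Janakiraman and Roundy (2004) follows, and the independence step above is theirs. When the lead time is zero, every period is a peak and the remainder is affine.

To bound $\psi_n''$, we use the following theorem of Bobkov and Houdré (1997). Suppose that $f\ge k\min(F,1-F)$, and let $\nu$ be the law of $n$ independent variables with density $f$. Then every Borel set $H\subseteq\mathbb R^n$, with Euclidean $r$-neighborhood $H^r$, satisfies

$$\liminf_{r\downarrow0}\frac{\nu(H^r)-\nu(H)}r\ge\frac{k}{2\sqrt6}\min\{\nu(H),1-\nu(H)\}.$$

**Lemma 4.** *Let $\Theta$ be a function of finitely many demands that is $\Lambda$-Lipschitz in the Euclidean norm. Under Assumption 2, for every $S$,*

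$$\liminf_{\delta\downarrow0}\frac{P(S<\Theta\le S+\delta)}\delta\ge\frac{\min\{P(\Theta\le S),P(\Theta>S)\}}{5A\sigma\Lambda}.$$

*Proof.* Take $H=\{\Theta\le S\}$, so that $H^r\subseteq\{\Theta\le S+\Lambda r\}$. □

Fix an integer $m\ge1$. Take $3m$ independent pairs $(\rho_j,D_j)$ and repeat them periodically over the integers. Let $\mathcal E$ be the event that all the $\rho_j$ are less than $m$. On $\mathcal E$, the windows of this periodic sequence have at most $m$ periods. Let $M$ be the largest total demand in such a window, and set

$$Q_m(S)=E\big[\mathbf 1_{\mathcal E}\,P(M\le S\mid\rho)\,P(M>S\mid\rho)\big].$$

**Theorem 5.** *Under Assumptions 1 and 2, for all $m\ge1$ and $S>0$,*

$$(EZ_t)''(S)\ge\frac{(t+1-2m)^+\,Q_m(S)}{15A\sigma m^{3/2}},\qquad C_N''(S)\ge\frac{Q_m(S)}{15A\sigma m^{3/2}}\sum_{n=2m}^Nw_n .$$

*Proof.* Let $2m\le n\le N$. Build the periodic sequence from periods $n-2m+1,\dots,n+m$, extending the data past $N$ if necessary.

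On $\mathcal E$, the true and periodic windows agree for $n-m<t\le n+m$, and no other true window meets $W_n$. So if the periodic maximum is attained only at $n$ modulo $3m$, then $n$ is a peak and $X_n=M$. The $3m$ periodic window demands are almost surely distinct. By rotational symmetry,

$$\psi_n'(S+\delta)-\psi_n'(S)=P(n\text{ is a peak},\ S<X_n\le S+\delta)\ge\frac{P(\mathcal E,\ S<M\le S+\delta)}{3m}.$$

Given $\rho$ in $\mathcal E$, the maximum $M$ is $\sqrt m$-Lipschitz in the demands. Lemma 4 and Fatou's lemma give $\psi_n''(S)\ge Q_m(S)/(15A\sigma m^{3/2})$. Now use Lemma 2 and Theorem 3. □

We will also need the long-run rate of lost sales,

$$\ell(S)=\lim_{n\to\infty}EZ_{n-1}(S)/n .$$

To see that it exists, restart the system with an empty pipeline in period $a$. The restarted system has the original law, and its windows are $W_t\cap[a,\infty)$. By (3.1), the original system sells at most $S$ in each of these sets. By Lemma 1, it therefore loses at least as much in periods $a,\dots,a+n-1$ as the restarted system does. Hence $EZ_{n-1}$ is superadditive in $n$. It is also at most $n\mu$, so the limit exists.

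### 4.3. Constant Lead Times

Let the lead time be a constant $L\ge1$, and put $m=L+1$. Extend the demands to an i.i.d. sequence indexed by all integers.

Form a directed graph on the integers. For each $t$ it has a *short arc* from $t-1$ to $t$ of cost $D_t$, and a *long arc* from $t-m$ to $t$ of cost $S$. Let $Y(a,b)$ be the cost of a shortest path from $a$ to $b$. It is concave in $S$, and its right derivative $K(a,b)$ is the smallest number of long arcs on a shortest path.

Distinct paths between two vertices use distinct sets of short arcs. For a fixed $S$, shortest paths are therefore almost surely unique, and we ignore the exceptional event.

By Lemma 1, the cumulative sales through period $t\ge m$ are

$$Y_t:=\sum_{n=0}^tD_n-Z_t=\min\Big\{Y(-1,t),\ \min_{0\le j\le m-2}\big(S+Y(j,t)\big)\Big\}.\tag{4.2}$$

Thus $|Y_t-Y(-1,t)|\le D_0+\dots+D_{m-2}$, and $EY(0,n)/n\to\mu-\ell(S)$. By (3.1), the long-run average stock on hand is the nonnegative convex function

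$$I(S)=S-m(\mu-\ell(S)).$$

We write $G=I'$ and $u=-\ell'=(1-G)/m$.

We will cut time into stretches that do not interact (Lemmas 8 and 9), and show that the integer $K$ belonging to a stretch is not nearly deterministic (Lemma 10). Lemma 4 will then convert that randomness into curvature.

A path *spans* $[a,b]$ if it starts at or before $a$ and ends at or after $b$.

**Lemma 6.** *Let two paths span $[a,b]$, and count their long arcs that end in $(a,b]$. The counts differ by at most 1 if the paths share no vertex in $(a,b)$. They differ by at most 2 if both are shortest paths.*

*Proof.* In the first case, let $t<t'$ be consecutive ends of long arcs of one path in $(a,b]$. The other path jumps over $t$, so it has a long arc ending in $(t,t+m)\subseteq(t,t')$. The ends therefore alternate.

In the second case, if the paths meet in $[a,b]$, uniqueness makes them coincide between their first and last common vertices there. Apply the first case on each side. □

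In particular, if $a_0\le\dots\le a_j$, then

$$\Big|K(a_0,a_j)-\sum_{i=1}^jK(a_{i-1},a_i)\Big|\le2j.\tag{4.3}$$

Let $M_0$ be the largest sum of $m$ consecutive demands within a given run of $2m$ periods. Doob's $L^2$ inequality for the centered partial sums gives

$$E(M_0-m\mu)^+\le4\sigma\sqrt{2m}\le6\sigma\sqrt m.\tag{4.4}$$

Let $d_-$ and $d_+\le\infty$ be the endpoints of the support of demand.

**Lemma 7.** *The function $G$ is $(A/\sigma)$-Lipschitz. For every $S>0$:*

(a) $|EK(0,n)-un|\le2$ *for all $n$;*

(b) $1-G\le P(M_0>S)\le3(1-G)$;

(c) $G\cdot(m\mu-S)\le6\sigma\sqrt m$;

(d) $0<G<1$ *if and only if* $md_-<S<md_+$.

*Proof.* A path from $0$ to $n$ with $k$ long arcs has $n-km$ short arcs. Raising $S$ by $m\varepsilon$ therefore has the same effect on $K(0,n)$ as lowering every demand by $\varepsilon$, with negative costs allowed.

Lower the demands one at a time. Given the other costs, the shortest path changes only when the cost in question passes one threshold. This has probability at most $A\varepsilon/\sigma$. The old and new paths then differ only between one pair of consecutive common vertices, so $K$ changes by at most 1, by Lemma 6.

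Hence $EK(0,n)/n$ is $A/(m\sigma)$-Lipschitz in $S$. It is the derivative of the concave function $EY(0,n)/n$. It follows that $u$ has the same Lipschitz constant and that $EK(0,n)/n\to u$.

For (a), apply (4.3) to $j$ intervals of length $n$, take expectations, divide by $j$, and let $j\to\infty$.

For (b), at most one long arc of a path ends among any $m$ consecutive vertices. On a shortest path, the demand that this arc skips exceeds $S$. So $mu\le P(M_0>S)$. Conversely, suppose that $m$ consecutive demands in $(a,a+2m]$ sum to more than $S$. Then a shortest path spanning $[a,a+3m]$ has a long arc ending in $(a,a+3m)$. So $P(M_0>S)\le3mu$.

The first of these counting arguments also gives $m\ell(S)\le E(M_0-S)^+$. By convexity,

$$G(S)(m\mu-S)\le I(m\mu)=m\ell(m\mu),$$

and (4.4) proves (c).

Finally, if $S\le md_-$, then $K(0,jm)=j$ and $G=0$. The rest of (d) follows from (b). □

In the next three lemmas, $S$ is fixed, $G=G(S)>0$, and $B=1200\sigma\sqrt m/G$. The symbols $c,c_1,c_2,\dots$ denote positive constants that depend only on $A$.

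**Lemma 8.** *There is an integer $n$ with $2m\le n\le c_1m/G^5$ such that $P(y\le Y(0,n)\le y+B)\le0.08$ for every $y$.*

*Proof.* Let $r=\lceil16m/G\rceil$, and let $n=jr$ be the first multiple of $r$ above $(2\cdot10^6A)^2m/G^5$. Write $Y=Y(0,n)$.

By (4.3), the shortest path has at least $\sum_{i=1}^jV_i-2mj$ short arcs, where the $V_i\in[0,r]$ are independent copies of $r-mK(0,r)$. By Lemma 7(a), this lower bound has mean at least $j(Gr-4m)\ge3Gn/4$. By Chebyshev's inequality, it is below $Gn/2$ with probability at most $4/(G^2j)\le0.01$.

Put $U_t=F(D_t)$ and $\eta=G/400$. By Markov's inequality, the probability that $Gn/4$ or more of $U_1,\dots,U_n$ lie outside $[\eta,1-\eta]$ is at most $0.02$. So with probability at least $0.97$, the shortest path has at least $Gn/4$ short arcs with $U_t\in[\eta,1-\eta]$.

We now use a coupling in the manner of Chatterjee (2019). Let $\varepsilon=\sqrt{\eta/n}/20$, which is at most $\eta/2$. Let $T$ fix $0$ and $1$, equal $v-\varepsilon$ at $v\in[\eta,1-\eta]$, and be linear on the two remaining intervals. Let $\hat Y$ be the shortest-path cost for the demands $\hat D_t=F^{-1}(T(U_t))\le D_t$.

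The chi-square divergence of $T(U_t)$ from the uniform law is

$$\frac{\varepsilon^2}{\eta-\varepsilon}+\frac{\varepsilon^2}{\eta+\varepsilon}\le\frac3{400n}.$$

The total variation distance between the laws of $Y$ and $\hat Y$ is thus at most $\frac12(e^{3/400}-1)^{1/2}<0.05$.

Since $f\le A/\sigma$, we have $D_t-\hat D_t\ge\varepsilon\sigma/A$ whenever $U_t\in[\eta,1-\eta]$. So $\hat Y\le Y$ always, and with probability at least $0.97$,

$$Y-\hat Y\ge\frac{\varepsilon\sigma Gn}{4A}=\frac{\sigma G^{3/2}\sqrt n}{1600A}>B.$$

Therefore $P(y\le Y\le y+B)-0.03\le P(\hat Y<y)-P(Y<y)\le0.05$. □

A *crossing* of $[a,b]$ is a shortest path from a vertex of $[a,a+m)$ to a vertex of $(b-m,b]$. A *bottleneck* of $[a,b]$ is a vertex common to all its crossings. Bottlenecks are determined by the demands in $(a,b]$. Every shortest path that spans $[a,b]$ contains a crossing, and hence contains all the bottlenecks.

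**Lemma 9.** *There is an integer $n_1$ with $5m\le n_1\le c_2m/G^5$ such that an interval of length $n_1$ has a bottleneck with probability at least $0.999$.*

*Proof.* Take $n$ from Lemma 8 and write $Y=Y(0,n)$. Call the block $[-m,n+m]$ *tight* if every two of its crossings meet. We first show that this has probability at least $0.1$.

Let $\mathcal F$ be generated by the demands in $(-m,0]\cup(n,n+m]$, and let $\Delta$ be their sum. Extend a crossing by short arcs so that it runs from $-m$ to $n+m$. The result costs at most $\Delta+Y$, because the crossing could have gone through $0$ and $n$.

In the other direction, the shortest path from $-m$ to $n+m$ has at most one long arc starting before $0$ and at most one ending after $n$. Replacing these by short arcs shows that

$$\Delta+Y\le Y(-m,n+m)+\Xi,$$

where $\Xi$ is a sum of two copies of $(M_0-S)^+$. By (4.4) and Lemma 7(c), $E\Xi\le24\sigma\sqrt m/G$. So $P(\Xi>B)\le0.02$.

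Let $y$ be a median of $Y$. Suppose that $Y\le y$ and the block is not tight. Then there are two paths from $-m$ to $n+m$, each of cost at most $\Delta+y$, that share no short arc in $(0,n]$. By the inequality of van den Berg and Kesten (1985), the probability of two such paths given $\mathcal F$ is at most

$$P\big(Y(-m,n+m)\le\Delta+y\mid\mathcal F\big)^2.$$

We recall the argument. Let the second path use independent copies of $D_1,\dots,D_n$, introduced one at a time. At most one of the two paths uses short arc $k$. Given the other variables, the event thus has the form $\{D_k\le a\}\cup\{D_k\le a'\}$, with $a,a'\in[-\infty,\infty]$. Using an independent copy in the second set cannot lower its probability. After the last replacement, drop the disjointness requirement. Two conditionally independent events remain.

Since $Y$ is independent of $\mathcal F$, Lemma 8 now gives

$$\begin{aligned}P(Y\le y,\text{ not tight})&\le E\big[P(Y\le y+\Xi\mid\mathcal F)^2\big]\\&\le P(Y\le y+B)^2+2P(\Xi>B)\le0.58^2+0.04<0.4.\end{aligned}$$

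So a block is tight with probability at least $0.1$.

Let $n_1=200(n+2m)$, and divide an interval of this length into 200 blocks. With probability at least $1-0.9^{100}-10\cdot0.9^{99}>0.999$, two odd-numbered blocks are tight. Any two crossings of the interval then meet in both blocks, and so coincide in between. All crossings therefore have the same vertices in an intervening block. □

A *cell* consists of two end intervals of length $n_1$ separated by a middle interval. Let $\omega$ denote the demands in the two ends. If both ends have bottlenecks, let $v$ and $v'$ be the first bottleneck of each, and put $K^*=K(v,v')$.

**Lemma 10.** *Suppose that $G\le17/18$. There is a middle length in $[2n_1,3n_1]$ for which the following has probability at least $0.49$: both ends have bottlenecks, and $E[K^*\mid\omega]$ is at distance at least $0.1$ from every integer.*

*Proof.* We have $1/(18m)\le u\le1/2$. So $j=\lceil1/(4u)\rceil$ satisfies $j\le5m\le n_1$ and $uj\in[1/4,3/4]$.

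For a string of demands, let $K[\cdot]$ count the long arcs on the shortest path from its start to its end. Let $\mathbf d_1,\mathbf d_2,\mathbf d_3$ be independent demand strings of lengths $n_1,j,n_1$. For strings $\mathbf a,\mathbf b$ independent of these, define

$$\Gamma(\mathbf a,\mathbf b)=K[\mathbf a\,\mathbf d_1\mathbf d_2\mathbf d_3\,\mathbf b]-K[\mathbf a\,\mathbf d_1\mathbf d_3\,\mathbf b].$$

Let $\Gamma_0$ be its value when $\mathbf a$ and $\mathbf b$ are empty.

If $\mathbf d_1$ and $\mathbf d_3$ have bottlenecks, the portions of the two paths outside those bottlenecks cancel, and $\Gamma(\mathbf a,\mathbf b)=\Gamma_0$. In all cases $|\Gamma(\mathbf a,\mathbf b)-\Gamma_0|\le12$, by (4.3). Hence

$$\big|E[\Gamma(\mathbf a,\mathbf b)\mid\mathbf a,\mathbf b]-E\Gamma_0\big|\le12\cdot0.002=0.024.\tag{4.5}$$

First take $\mathbf a$ empty and $\mathbf b$ a demand string of length $ij$, for $i=0,\dots,k-1$. The expectations of $\Gamma$ sum to $EK(0,2n_1+kj)-EK(0,2n_1)$. Dividing by $k$ and letting $k\to\infty$ gives $|uj-E\Gamma_0|\le0.024$.

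Next fix $\omega$ with bottlenecks in both ends, an event of probability at least $0.998$. Let $\mathbf a$ and $\mathbf b$ be the demands between those bottlenecks and the middle. By (4.5), the values of $E[K^*\mid\omega]$ for the middle lengths $2n_1+j$ and $2n_1$ differ by an amount within $0.048$ of $uj$. That amount lies in $[0.2,0.8]$, so at least one of the two values is at distance $0.1$ or more from the integers. One of the two lengths therefore works with probability at least $0.499$. □

**Theorem 11.** *Suppose that Assumption 2 holds and the lead time is a constant $L=m-1\ge1$. There are constants $c,c_3>0$, depending only on $A$, with the following property. For any $S$ with $0<G(S)<1$, let*

$$\kappa=\frac{c\,G(S)^{15/2}(1-G(S))}{\sigma m^{3/2}},\qquad\tau=\Big\lceil\frac{c_3m}{G(S)^5}\Big\rceil .$$

*Then $(EZ_t)''(S)\ge\kappa t$ for all $t\ge\tau$, and $C_N''(S)\ge\kappa\sum_{n=\tau}^Nw_n$.*

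*Proof.* The second claim follows from the first and (4.1). Take $c_3=10c_2$.

Suppose first that $G>17/18$. Each window of the periodic sequence in §4.2 lies in one of three runs of $2m$ periods. By Lemma 7(b),

$$1-G\le P(M_0>S)\le P(M>S)\le3P(M_0>S)\le9(1-G)\le\tfrac12 .$$

So $Q_m(S)\ge(1-G)/2$. Since $\tau\ge4m$, Theorem 5 gives the claim.

Now suppose that $G\le17/18$. Consider a cell with the middle length from Lemma 10, and fix $\omega$ in the event described there. Keep $v$ and $v'$ fixed, and let $K^*(s)$ denote $K(v,v')$ at level $s$.

Let $H_i$ be the least total cost of short arcs on a path from $v$ to $v'$ with exactly $i$ long arcs. For each feasible $k\ge1$, put

$$\Theta_k=\max_{i\ge k}\ \min_{j<k}\ \frac{H_j-H_i}{i-j}.$$

Then $K^*(s)\ge k$ exactly when $\Theta_k>s$. Each $H_i$ is $\sqrt{3n_1}$-Lipschitz in the middle demands, so each $\Theta_k$ is $4\sqrt{n_1}$-Lipschitz. If $k_0$ is an integer median of $K^*(S)$ given $\omega$, then

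$$\sum_k\min\{P(\Theta_k\le S\mid\omega),P(\Theta_k>S\mid\omega)\}=E\big[|K^*(S)-k_0|\mid\omega\big]\ge0.1 .$$

Applying Lemma 4 to each $\Theta_k$, we obtain

$$\liminf_{\delta\downarrow0}\frac{E[K^*(S)-K^*(S+\delta)\mid\omega]}\delta\ge\frac1{200A\sigma\sqrt{n_1}}.\tag{4.6}$$

It remains to add the contributions of different cells. A cell has length at most $5n_1$, and $t\ge10n_1$. So we can place at least $t/(20n_1)$ nonoverlapping cells in $[m,t]$.

Call a cell *$\delta$-stable* if both ends have bottlenecks at level $S$, and each crossing of either end remains the unique shortest path between its endpoints at all levels in $[S,S+2\delta]$. This property depends only on the cell's $\omega$. There are finitely many paths, so a cell with bottlenecks in both ends is almost surely $\delta$-stable for all small $\delta$.

At levels in $[S,S+2\delta]$, every shortest path in (4.2) passes through $v$ and $v'$ of each stable cell. On that range, $Y_t$ is thus the sum of $Y(v,v')$ over the stable cells, plus the optimal costs of the pieces before, between, and after them. All these terms are concave in the level. Hence

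$$Z_t'(S+\delta)-Z_t'(S)\ge\sum_{\delta\text{-stable cells}}\big(K^*(S)-K^*(S+\delta)\big).$$

Take expectations and divide by $\delta$. By Fatou's lemma, Lemma 10, and (4.6),

$$(EZ_t)''(S)\ge\frac t{20n_1}\cdot\frac{0.49}{200A\sigma\sqrt{n_1}}.$$

The claim follows because $n_1\le c_2m/G^5$. □

## 5. Infinite-Horizon Results

For $\alpha<1$, monotone convergence and (3.2) show that the cost bounds in Theorems 5 and 11 hold almost everywhere with $N=\infty$.

For the average cost, set $\alpha=1$ and define

$$h=h_1+h_2,\qquad\beta=p+h_1+h_2(1+EL).$$

In (4.1), we have $0\le Ey_t\le\mu$, and $w_t\uparrow\beta$ as $N-t\to\infty$. Hence

$$C(S):=\lim_{N\to\infty}\frac{C_N(S)}{N+1}=hS+p\mu-\beta(\mu-\ell(S)).\tag{5.1}$$

**Theorem 12.** *Under Assumptions 1 and 2, for every $m\ge1$ and almost every $S>0$,*

$$C''(S)\ge\frac{\beta\,Q_m(S)}{15A\sigma m^{3/2}}.$$

*If $h>0$ and demand has support $[0,\infty)$, then $C$ is strongly convex on compact subintervals of $(0,\infty)$ and has a unique minimizer.*

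*Proof.* The inequality follows from Theorem 5, (3.2), and (5.1). For the last statement, choose $m$ with $P(\rho_1<m)>0$ and note that

$$Q_m(S)\ge\big(P(\rho_1<m)\,F(S/m)\big)^{3m}(1-F(S)).$$

A minimizer exists because $C$ is continuous and tends to infinity. □

We now come to the main result.

**Theorem 13.** *Suppose that Assumption 2 holds and the lead time is a constant $L=m-1\ge1$. Then $C'=h-\beta(1-G)/m$, and for almost every $S>0$,*

$$G'(S)\ge\frac{c\,G(S)^{15/2}\,(1-G(S))}{\sigma\sqrt m}.\tag{5.2}$$

*Here $c>0$ depends only on $A$, and so is universal for log-concave densities. If $\beta>0$, then $C$ is strongly convex on compact subintervals of $(md_-,md_+)$, and is affine on each side of that interval.*

*Proof.* Differentiate (5.1). Since $G'=m\ell''$, inequality (5.2) follows from Theorem 11 and (3.2). The last statement follows from Lemma 7. □

If $p\le Lh_1$, then $C'\ge0$ and it is optimal to hold no stock. Otherwise we have the following growth bound.

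**Corollary 14.** *In the setting of Theorem 13, let $h>0$ and $p>Lh_1$, and put $\theta=(p-Lh_1)/\beta$. Then $C$ has a unique minimizer $S^*$, given by $G(S^*)=\theta$. For all $S\ge0$,*

$$C(S)-C(S^*)\ge c_4\,h\,\theta^{15/2}\min\Big\{\frac{(S-S^*)^2}{\sigma\sqrt m},\ |S-S^*|\Big\},$$

*where $c_4>0$ depends only on $A$.*

*Proof.* Since $1-\theta=mh/\beta$, we have $C'=h(G-\theta)/(1-\theta)$. On the interval where $\theta/2\le G\le(1+\theta)/2$, inequality (5.2) gives $C''\ge ch(\theta/2)^{15/2}/(2\sigma\sqrt m)$ almost everywhere. Outside that interval, $|C'|\ge h\theta/2$. So for a suitable $c_4$,

$$|C'(S)|\ge2c_4h\theta^{15/2}\min\{|S-S^*|/(\sigma\sqrt m),\,1\}.$$

Integrate from $S^*$ to $S$. □

The next example shows that these conclusions do not extend to all Kaplan lead times.

**Example 1.** Let demand be uniform on $[10,11]$, and let $\rho_n$ be $0$ or $1$ with equal probability. Take $11\le S\le20$. Define the age of a period as the time since $\rho$ last equaled $0$, giving period $0$ age zero.

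At age zero, $y_n=D_n$. At positive ages, $x_n=S-y_{n-1}$. By induction, $y_n=S-y_{n-1}\le10$ at odd ages, and $y_n=\min(y_{n-2},D_n)\in[10,11]$ at positive even ages. So $y_n$ has slope 1 in $S$ at odd ages and slope 0 at even ages.

Odd ages have long-run frequency $1/3$. With $h_1=0$, $h_2=1$, and $p=3/2$, we have $\beta=3$, and (5.1) gives $C'=0$ on $(11,20)$. Every level in $[11,20]$ is optimal, although the demand density is log-concave. □

## 6. Conclusion

Under Kaplan lead times, the base-stock cost remains convex after the newsvendor terms of its peaks are removed. For regular i.i.d. demand, this gives explicit curvature bounds. When the lead time is also constant, the curvature of the average cost is controlled by its slope through (5.2), with a constant independent of the lead time.

Two questions remain open. The appendix places the best exponent in (5.2) between $3/2$ and $15/2$, and we have not determined it. For integer demand, Theorem 3 applies, but we have not proved a counterpart of (5.2).

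## Appendix. Limits to Improving the Main Inequality

**Proposition 15.** *Fix any demand distribution satisfying Assumption 2, and let the constant lead time $m-1$ vary.*

(a) *There is an $\varepsilon>0$ such that, for all large $m$, both $\varepsilon\le G\le1-\varepsilon$ and $G'\le1/(\sigma\sqrt m)$ hold on a set of levels of positive measure.*

(b) *If $15/2$ is replaced by $k<3/2$, then no $c>0$ makes (5.2) hold for all $m$.*

*Proof.* (a) Let $m\mu+8\sigma\sqrt m\le S\le m\mu+9\sigma\sqrt m$. Lemma 7(b), (4.4), and Markov's inequality give $G\ge1/4$. Lemma 7(b) also gives $1-G\ge P(D_1+\dots+D_m>S)/3$, which stays away from zero by the central limit theorem. The integral of $G'$ over this interval of length $\sigma\sqrt m$ is less than 1.

(b) We may assume that $k>1$. Fix $r\in(d_-,\mu)$. The long-run average of $Ex_n$ is $I+(S-I)/m\ge S/m$, and $x_n$ is independent of $D_n$. Jensen's inequality therefore gives $I(rm)\ge E(r-D_0)^+>0$. Since $I$ is convex and $I(0)=0$,

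$$G(rm)\ge\frac{E(r-D_0)^+}{rm}.$$

Thus $G(rm)^{1-k}=O(m^{k-1})$.

By Lemma 7(c), $G\le1/2$ on $[rm,\ m\mu-12\sigma\sqrt m]$. On this interval, the proposed inequality would give $-(G^{1-k})'\ge(k-1)c/(2\sigma\sqrt m)$. The interval has length of order $m$, so $G(rm)^{1-k}$ would be at least of order $\sqrt m$. This contradicts $k<3/2$. □
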